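\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The price of a single pass]{The price of a single pass in Bayesian estimation of the reliability of a parallel-series system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much of the second stage can be removed from two-stage schemes for estimating system reliability, under independent beta priors and quadratic loss. A design may return at most $k$ times to components that it has already left. The price of this restriction is the factor by which it multiplies the optimal Bayes risk as the sample size tends to infinity. Over all parallel or series systems and all beta priors, the worst-case price is an explicit constant $\kappa\approx1.5445$ for $k=0$, and is $1+\Theta(1/k)$ for $k\geq1$. For $n$ parallel subsystems of arbitrary sizes connected in series, the worst-case price is $(16+o(1))\,n/\log^2n$ for $k=0$. No number of returns chosen independently of the subsystem sizes brings it below $(4-o(1))\,n/\log^2n$.
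\end{abstract}

\maketitle

\section{Introduction}

When the reliability of a system is estimated from $m$ component tests, the best division of the tests depends on the unknown component reliabilities. The usual remedy is to go through the components twice, first for a pilot sample and then to spend what remains. Benkamra, Terbeche and Tlemcani \cite{btt} study such a scheme for a parallel system with beta priors, where it is first order optimal, and propose a hybrid version for parallel-series systems. Other work on products of means treats asymptotic lower bounds \cite{rekab}, exact optimal allocation \cite{hs96}, and designs with three or a few stages \cite{btt15,hs02}. An optimal first order constant cannot be improved, but the number of set-ups can. The second stage puts essentially every component back on the test bench. We determine how much is lost when these returns are forbidden or limited.

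The closest earlier work that we know is by Hardwick and Stout \cite{hsswitch,hs98}, who compute optimal Bayesian designs with constrained switching by dynamic programming, for given priors and a small number of populations. Switching costs for Bernoulli bandits were studied in \cite{kb}. We are not aware of earlier bounds on the cost of limited switching in reliability estimation which hold for all priors and any number of components.

Our bounds are prophet inequalities, since they compare an experimenter who must commit resources as he goes with one who sees all the parameters first. The classical inequalities of this kind concern optimal stopping \cite{ks,hk}. For recent work on the choice of the order of inspection see \cite{pt,free}, and for online division of a budget under nonlinear criteria see \cite{dfm,oss}. The backward recursion from which we start is standard for power costs, cf., e.g., \cite{lj}. We also borrow two familiar devices: ordering by a ratio, as in Smith's scheduling rule, and selling the budget at a posted price.

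Throughout, the priors are independent beta laws, and $m$ tends to infinity before the worst case is taken over systems and priors. For a parallel or series system, one pass in a suitable order multiplies the optimal risk by at most
\begin{equation}\label{kappa}
\kappa=\max_{x>0}\frac{x^2}{\Phi(x)\,(\Phi(x)+2)}\approx1.5445,\qquad \Phi(x)=x-\log(1+x),
\end{equation}
and this constant is sharp. With $k\ge1$ returns the worst-case factor is $1+\Theta(1/k)$. Thus the number of returns needed for a given efficiency does not grow with the number of components. For $n$ parallel subsystems in series, the worst-case factor for one pass is $(16+o(1))\,n/\log^2n$, and a bounded number of returns cannot change its order. However, $\kappa$ is again the sharp constant if one only forbids returning to a \emph{subsystem} once it has been left.

Section \ref{s1} reduces the Bayes risk to an allocation problem and treats parallel systems. Section \ref{s2} treats parallel-series systems. It also explains why our benchmark differs from the constant stated for these systems in \cite{btt}.

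\section{Designs with few returns for a parallel system}\label{s1}

\subsection{Preliminaries}

This subsection and the next apply to every system considered in the paper. A system $S$ has $N$ components with independent reliabilities
\[
p_c\sim\beta(a_c,b_c),\qquad a_c,b_c>0.
\]
We regard the priors as part of $S$, and write $q_c=1-p_c$ and $r_c=a_c+b_c$. The system reliability is $p=h(p_1,\dots,p_N)$, where $h$ is affine in each variable. Put
\[
\sigma_c=\sqrt{p_cq_c}\;\frac{\partial h}{\partial p_c},\qquad C=E\Big(\sum_c\sigma_c\Big)^2 .
\]
The $L^2$ norm under the prior is denoted by $\|\cdot\|$.

Given the reliabilities, tests of component $c$ have independent Bernoulli$(p_c)$ outcomes $X_c^{(1)},X_c^{(2)},\dots$. A \emph{design} performs at most $m$ tests, each chosen from the earlier outcomes and an independent randomization. Its risk is the expected posterior variance of $p$. A \emph{run} is a maximal block of consecutive tests of one component, and a \emph{return} is a run on a component which has been tested before. The order and the lengths of the runs may depend on the data. Requiring exactly $m$ tests would change nothing, because the last run can be prolonged.

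Let $R_m$ be the least risk over all designs, and $R_m^{(k)}$ the least risk over designs which never make more than $k$ returns. The \emph{price} of allowing only $k$ returns is
\[
\Lambda_k(S)=\lim_{m\to\infty}R_m^{(k)}/R_m .
\]
The limit exists by Lemma \ref{limit} below. The case $k=0$ is that of a single pass.

\subsection{The limit of the Bayes risk}

A \emph{$k$-policy} opens the components one at a time. Opening $c$ reveals $p_c$, and a provisional share $\lambda_c'\geq0$ must be assigned before the next component is opened. When all are open, at most $k$ shares may be raised. The final shares $\lambda_c\geq\lambda_c'$ must satisfy $\sum_c\lambda_c\leq1$. All choices, including the order, may depend on the values revealed so far and on an independent randomization. The cost of the policy is
\[
E\sum_c\sigma_c^2/\lambda_c ,
\]
a zero final share giving an infinite term. Let $C_k$ be the infimum of this cost. By the Cauchy--Schwarz inequality $C_k\ge C$, with equality when $k\geq N$.

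\begin{lemma}\label{limit}
As $m\to\infty$, $mR_m^{(k)}\to C_k$ and $mR_m\to C$. Hence $\Lambda_k(S)=C_k/C$.
\end{lemma}

\begin{proof}
Fix $0<\eps<1/N$, and let $m_c$ be the number of tests of $c$. Under any design the posterior is a product of beta laws, with means $\hat p_c$ and variances $\hat p_c\hat q_c/(m_c+r_c+1)$. Since $h$ is affine in each variable, the posterior variance of $p$ is
\[
\sum_{I\neq\emptyset}\big(\partial_Ih(\hat p_1,\dots,\hat p_N)\big)^2\prod_{c\in I}\frac{\hat p_c\hat q_c}{m_c+r_c+1},
\]
where $I$ runs over sets of components. If all $m_c\geq\eps m$, the terms with $|I|\geq2$ are $O(m^{-2})$, and
\[
|\hat p_c-p_c|\leq\sup_{t\geq\eps m}\Big|\frac{a_c+X_c^{(1)}+\dots+X_c^{(t)}}{r_c+t}-p_c\Big| .
\]
The right side is bounded, does not depend on the design, and tends to zero almost surely. Each $\sigma_c^2$ is a polynomial in the reliabilities. Therefore, uniformly over designs with all $m_c\geq\eps m$,
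\begin{equation}\label{unif}
m\times\text{risk}=E\sum_c\frac{\sigma_c^2}{m_c/m}+o(1).
\end{equation}

Consider a design with at most $k$ returns. A policy can simulate it: it opens $c$ when $c$ is first tested, and generates the outcomes from $p_c$ with its own randomization. Let $m\lambda_c'$ be the length of the first run on $c$, and let $\lambda_c=m_c/m$. Untested components are opened last, with share zero. This is a $k$-policy, and it remains one if every share $\lambda$ is replaced by $(\lambda+\eps)/(1+N\eps)$. Adding $\lceil\eps m\rceil$ tests of every component to the design cannot increase its risk. Applying \eqref{unif} to the enlarged design, we get
\[
\liminf mR_m^{(k)}\geq C_k/(1+N\eps).
\]
An unrestricted design gives an $N$-policy in the same way, so $\liminf mR_m\geq C/(1+N\eps)$.

Conversely, take a $k$-policy and put $m'=m-N\lceil\eps m\rceil$. When the policy opens $c$, test this component $\lceil\eps m\rceil$ times, draw $p_c'$ from the resulting posterior, and report $p_c'$ to the policy. Continue the same run for $\lfloor m'\lambda_c'\rfloor$ more tests. At the end, return to the components whose shares are raised, so that
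\[
m_c=\lceil\eps m\rceil+\lfloor m'\lambda_c\rfloor\geq\max(\eps m,\,m'\lambda_c).
\]
The vector $(p_c')$ has exactly the prior law, and $p_c'-p_c\to0$ in $L^2$. We may thus evaluate $\sigma_c^2$ at $(p_c')$ in \eqref{unif}, with an error $o(1)$. It follows that $\limsup mR_m^{(k)}$ is at most the cost of the policy divided by $1-N\eps$. Now let $\eps\to0$, and use $R_m\le R_m^{(N)}$ for the unrestricted risk.
\end{proof}

\subsection{The price of a single pass}

In the rest of this section $S$ is a parallel system. Then $p=1-Q$ with $Q=\prod_cq_c$, and
\[
\sigma_c=Q\,\xi_c,\qquad \xi_c=\sqrt{p_c/q_c}.
\]
Let $P^*$ be the law with density $Q^2/\|Q\|^2$ with respect to the prior. Under $P^*$ the $p_c$ are independent, with laws $\beta(a_c,b_c+2)$. The mean $\mu_c$ and the variance $s_c^2$ of $\xi_c$ under $P^*$ satisfy
\begin{equation}\label{moments}
\mu_c=\frac{\Gamma(a_c+\frac12)\,\Gamma(b_c+\frac32)}{\Gamma(a_c)\,\Gamma(b_c+2)},\qquad \mu_c^2+s_c^2=\frac{a_c}{b_c+1}.
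\end{equation}
Write $M_j=\mu_1+\dots+\mu_j$, $V_j=s_1^2+\dots+s_j^2$, $M=M_N$ and $V=V_N$. After division by $\|Q\|^2$, the cost of a policy becomes $E^*\sum_c\xi_c^2/\lambda_c$, and $C$ becomes $M^2+V$. We use this normalization until the end of the section.

The next lemma uses only that the $\xi_c$ are independent, positive and square integrable.

\begin{lemma}\label{rec}
The least cost of a $0$-policy which opens the components in the order $N,N-1,\dots,1$ is $v_N^2$, where
\begin{equation}\label{v}
v_0=0,\qquad v_j=\sqrt{(v_{j-1}+\mu_j)^2+s_j^2}.
\end{equation}
If the $\xi_c$ have a common law, an adaptive order does no better. Moreover,
\begin{itemize}
\item[(i)] $v_N\leq M+\sqrt V$, so that $v_N^2\leq2(M^2+V)$;
\item[(ii)] if $s_j^2/\mu_j$ is nondecreasing in $j$, then $v_N^2\leq\kappa\,(M^2+V)$.
\end{itemize}
\end{lemma}

\begin{proof}
The minimum of $\xi^2/\lambda+v^2/(u-\lambda)$ over $0<\lambda\leq u$ is $(\xi+v)^2/u$. It is attained at $\lambda=u\xi/(\xi+v)$, the second term being omitted if $v=0$. By induction, the least cost for components $j,\dots,1$ with budget $u$ is $v_j^2/u$. For a common law, the same induction applies whichever component is opened next.

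Part (i) follows by induction from
\[
(M_j+\sqrt{V_{j-1}})^2+s_j^2\leq(M_j+\sqrt{V_j})^2 .
\]

For (ii) we may assume $V>0$. Put $\gamma=V/(2M)$, and define $\phi(t)\geq0$ by $t=\gamma\Phi(\phi(t)/\gamma)$. Then $\phi(0)=0$ and $\phi'=1+\gamma/\phi\geq1$, so
\[
\phi(t)^2=2\int_0^t\phi+2\gamma t .
\]
The ordering gives $V_j\leq2\gamma M_j$. If $v_l\leq\phi(M_l)$ for all $l<j$, then $\phi'\ge1$ yields
\[
v_j^2=\sum_{l\leq j}(2\mu_lv_{l-1}+\mu_l^2)+V_j\leq2\int_0^{M_j}\phi+2\gamma M_j=\phi(M_j)^2 .
\]
Hence $v_N\leq\phi(M)=\gamma x$, where $x$ is defined by $M=\gamma\Phi(x)$. Since $M^2+V=\gamma^2\Phi(x)(\Phi(x)+2)$, the result follows from \eqref{kappa}.
\end{proof}

\begin{theorem}\label{th1}
The supremum of $\Lambda_0(S)$ over all parallel systems with independent beta priors is $\kappa$. It is approached by systems whose components have a common prior.
\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{rec}(ii). For the lower bound, fix $\alpha,b>0$, give all components the prior $\beta(\alpha/N,b)$, and let $N\to\infty$. By \eqref{moments},
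\[
N\mu\to M_\infty=\alpha\sqrt\pi\,\frac{\Gamma(b+\frac32)}{\Gamma(b+2)},\qquad
\gamma_N:=\frac{\mu^2+s^2}{2\mu}\to\gamma,
\]
where $\gamma>0$ depends only on $b$. Also $Ns^2\to2\gamma M_\infty$. With $y_j=v_j^2$, the recursion reads $y_j-y_{j-1}=2\mu(\sqrt{y_{j-1}}+\gamma_N)$. The $y_j$ are bounded by Lemma \ref{rec}(i), so their increments are $O(1/N)$. Comparing a Riemann sum with its integral,
\[
N\mu=\sum_{j=1}^N\frac{y_j-y_{j-1}}{2(\sqrt{y_{j-1}}+\gamma_N)}=\gamma\Phi(v_N/\gamma)+o(1).
\]
Thus $\Lambda_0(S)\to x^2/(\Phi(x)(\Phi(x)+2))$, where $\Phi(x)=M_\infty/\gamma$. Every $x>0$ is obtained for some $\alpha$.
\end{proof}

\subsection{The effect of $k$ returns}

We shall postpone the components for which $\xi_c$ turns out to be large. The following property of beta priors controls the remaining ones.

\begin{lemma}\label{beta}
For a component with prior $\beta(a,b)$ and every $\delta>0$,
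\[
\frac{\mu^2+s^2}{\mu^2}\leq\frac32\Big(1+\frac1{2a}\Big),\qquad
s^2\,E^*[\xi;\,\xi\leq\delta]\leq3\delta\mu^2 .
\]
\end{lemma}

\begin{proof}
By log-convexity of $\Gamma$, the function $F(x)=x\Gamma(x)^2/\Gamma(x+\frac12)^2$ is at most $1+1/(2x)$. By \eqref{moments}, $(\mu^2+s^2)/\mu^2=F(a)F(b+1)$. This gives the first inequality.

Under $P^*$, $\xi^2$ is the ratio $Z_a/Z_{b+2}$ of independent gamma variables with shapes $a$ and $b+2$. The density of $\log Z_a$ is at most $a$, because
\[
x^ae^{-x}\leq\int_x^\infty t^ae^{-t}\,dt\leq a\Gamma(a).
\]
So $\log\xi$ has density at most $2a$, and $E^*[\xi;\xi\leq\delta]\leq\min(1,2a)\,\delta$. Multiply this by the first inequality.
\end{proof}

\begin{theorem}\label{th2}
There are absolute constants $\kappa_1,\kappa_2>0$ such that, for every $k\geq1$,
\[
1+\frac{\kappa_1}{k}\leq\sup_S\Lambda_k(S)\leq1+\frac{\kappa_2}{k},
\]
the supremum being over all parallel systems with independent beta priors. The lower bound holds for $4k$ components with uniform priors.
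\end{theorem}

\begin{proof}
\emph{Upper bound.} Number the components so that $s_j^2/\mu_j$ is nondecreasing, and open them in the order $N,\dots,1$. Put
\[
\delta=8eM/k,\qquad\delta_j=\delta\sqrt{M_j/M},
\]
and call component $j$ \emph{large} if $\xi_j>\delta_j$. Write $\xi_j'=\xi_j1\{\xi_j\leq\delta_j\}$ and $\xi_j''=\xi_j-\xi_j'$. We shall use
\begin{equation}\label{sqrt}
\sum_{j=1}^N\mu_j/\sqrt{M_j}\leq2\sqrt M .
\end{equation}

First consider an auxiliary policy with no limit on the number of raised shares. It gives every large component the provisional share zero. At the end it divides the unused budget among the large components, in proportion to their $\xi_j$. Define
\[
w_0(d)=d,\qquad w_j(d)^2=E^*\big(\xi_j'+w_{j-1}(d+\xi_j'')\big)^2 .
\]
If the $\xi_l$ of the large components met so far have sum $d$, and $j$ is not large, then $j$ receives the fraction $\xi_j/(\xi_j+w_{j-1}(d))$ of the remaining budget. By the induction used in Lemma \ref{rec}, this policy costs $w_N(0)^2$. We claim that, for $j\ge1$ and $d\geq0$,
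\begin{equation}\label{claim}
w_j(d)^2\leq(d+M_j)^2+V_j+e_j,\qquad e_j=3M_j\sum_{l\leq j}\frac{\mu_l\delta_l}{M_l}.
\end{equation}
For $j=1$ this holds because $w_1(d)^2=E^*(d+\xi_1)^2$. For $j\geq2$, put $z=d+\xi_j''+M_{j-1}$ and $B=V_{j-1}+e_{j-1}$. Since $\sqrt{z^2+B}\leq z+B/(2M_{j-1})$,
\[
\big(\xi_j'+\sqrt{z^2+B}\big)^2\leq(\xi_j'+z)^2+B+\xi_j'B/M_{j-1}.
\]
Take expectations, and use $V_{j-1}/M_{j-1}\leq s_j^2/\mu_j$ and $E^*\xi_j'\leq\mu_j$. The induction hypothesis gives
\[
w_j(d)^2\leq(d+M_j)^2+V_j+e_{j-1}\frac{M_j}{M_{j-1}}+\frac{s_j^2}{\mu_j}E^*\xi_j' .
\]
The last term is at most $3\mu_j\delta_j$ by Lemma \ref{beta}, which proves \eqref{claim}. By \eqref{sqrt} we have $e_N\leq6\delta M$, so the auxiliary policy costs at most $(1+48e/k)(M^2+V)$.

By Markov's inequality and \eqref{sqrt}, the expected number of large components is at most $2M/\delta=k/(4e)$. By independence, the probability that there are at least $k$ of them is at most $(k/4e)^k/k!\leq4^{-k}$.

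Now fix $0<\eta<1$, and run the auxiliary policy with budget $1-\eta$. If a $k$th large component is met, serve all later components from the reserve $\eta$ instead, by the policy of Lemma \ref{rec}. In that case the auxiliary policy is continued only in simulation, to fix the final shares of the first $k$ large components. This is a $k$-policy. By Lemma \ref{rec}(i) and independence, its cost is at most
\[
\Big(\frac{1+48e/k}{1-\eta}+\frac{2\cdot4^{-k}}{\eta}\Big)(M^2+V).
\]
Taking $\eta=2^{-k}$ proves the upper bound.

\emph{Lower bound.} Take $N=4k$ components with uniform priors, and put $\Sigma=\sum_c\xi_c$. For any policy of finite cost, $\sum_c\lambda_c\leq1$ gives
\begin{equation}\label{excess}
\sum_c\frac{\xi_c^2}{\lambda_c}-\Sigma^2\geq\sum_c\frac{(\xi_c-\lambda_c\Sigma)^2}{\lambda_c}.
\end{equation}
There is an absolute constant $\eps>0$ such that $P^*(\xi_1<\eps)\leq\frac18$ and
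\[
\sup_xP^*\big(|\xi_1+\dots+\xi_{2k}-x|\leq\eps\sqrt k\big)\leq\tfrac18\quad\text{for all }k\geq1 .
\]
This follows from the central limit theorem for large $k$, and from the continuity of the laws for the remaining $k$.

The values $\xi_c$, listed in the order of opening, are independent with the same law. Fix a position among the first $2k$, let $c$ be the component opened there, and put $\pi_c=\xi_c/\lambda_c'\in(0,\infty]$. The last $2k$ values are independent of $\pi_c$ and of the first $2k$ values. Hence the event
\[
\xi_c\geq\eps,\qquad|\pi_c-\Sigma|\geq\eps\sqrt k,\qquad\Sigma\leq32k\mu
\]
has probability at least $5/8$. If it occurs and the share of $c$ is not raised, the term of $c$ on the right of \eqref{excess} is
\[
\frac{\xi_c(\pi_c-\Sigma)^2}{\pi_c}\geq\frac{\eps\,|\pi_c-\Sigma|^2}{\Sigma+|\pi_c-\Sigma|}\geq\frac{\eps^3}{32\mu+\eps}.
\]
The expected number of such components is at least $\frac58\cdot2k-k=k/4$. So the cost exceeds $E^*\Sigma^2$ by at least a constant times $k$, whereas $E^*\Sigma^2\leq N^2E^*\xi_1^2=8k^2$.
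\end{proof}

\begin{remark}\label{dual}
Exchanging successes with failures turns a parallel system into a series system and preserves every risk. Theorems \ref{th1} and \ref{th2} therefore hold for series systems too.
\end{remark}

\section{The parallel-series system}\label{s2}

\subsection{Preliminaries}

Let $S$ now consist of subsystems $S_1,\dots,S_n$ in series, where $S_i$ has $n_i$ components in parallel, with reliabilities $p_{ij}$. Put
\begin{gather*}
Q_i=\prod_jq_{ij},\qquad P_i=1-Q_i,\qquad H_i=\prod_{l\neq i}P_l,\\
\psi_{ij}=\sqrt{p_{ij}q_{ij}}\prod_{l\neq j}q_{il},\qquad\Psi_i=\sum_j\psi_{ij}.
\end{gather*}
Then $p=\prod_iP_i$ and $\sigma_{ij}=\psi_{ij}H_i$. Tilt the prior by the density $p^2/\|p\|^2$. Under the tilted law the variables $\zeta_i=\Psi_i/P_i$ are independent. Their means and root mean squares are
\[
G_i=\frac{E[\Psi_iP_i]}{\|P_i\|^2},\qquad A_i=\frac{\|\Psi_i\|}{\|P_i\|}.
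\]
Since $\sum_{i,j}\sigma_{ij}=p\sum_i\zeta_i$ and $G_i\le A_i$,
\begin{equation}\label{C}
\frac{C}{\|p\|^2}=\sum_iA_i^2+\sum_{i\neq l}G_iG_l\geq\max\Big\{\sum_iA_i^2,\ \Big(\sum_iG_i\Big)^2\Big\}.
\end{equation}

\begin{remark}
Theorem 3.1 of \cite{btt} gives $E(\sum_i\|\Psi_i\|H_i)^2$ as the limit of $m$ times the risk of the hybrid scheme. This cannot hold in general. For two components in series with $\beta(1,2)$ priors that expression equals $5/54<0.093$, while $C=1/18+2(3\pi/64)^2>0.098$. By Lemma \ref{limit}, no design reaches the smaller value. The derivation in \cite{btt} applies the risk formula for a fixed subsystem sample size to a sample size which depends on the data of that subsystem. We use $C$ as the benchmark, and rely on no result of \cite{btt}.
\end{remark}

\subsection{A single pass through the subsystems}

Call a design a \emph{block design} if the tests on each subsystem are consecutive.

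\begin{theorem}\label{th3}
For every parallel-series system with independent beta priors there are block designs, with at most two runs per component, whose risk is at most $(\kappa+o(1))R_m$ as $m\to\infty$. No smaller constant holds for block designs on all such systems.
\end{theorem}

\begin{proof}
Open all components of $S_i$ together, give the subsystem a share $\lambda_i$, and divide this share in proportion to the $\psi_{ij}$. The cost is $E[p^2\sum_i\zeta_i^2/\lambda_i]$. Lemma \ref{rec}(ii), applied to the $\zeta_i$ under the tilted law, gives an order and shares for which the cost is at most $\kappa C$. Implement this as in the proof of Lemma \ref{limit}, completing each subsystem immediately after its pilot samples.

When all $n_i=1$, a block design is a design without returns. Sharpness thus follows from Theorem \ref{th1} and Remark \ref{dual}.
\end{proof}

\subsection{A single pass through the components}

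Consider one subsystem, and drop its index $i$. Suppose that its components are opened in the order $1,\dots,K$. Define
\begin{gather*}
\tau_j=E[\psi_j^2\mid p_1,\dots,p_j]^{1/2},\qquad\omega_j=E[P^2\mid p_1,\dots,p_j]^{1/2},\\
\nu=\frac{1}{\|P\|^2}\sum_{j=1}^KE[\tau_j\omega_j].
\end{gather*}
The number $\nu$ depends on the order. The next lemma constructs a policy for the whole system in which $\nu$ takes the place of the mean $G$.

\begin{lemma}\label{assemble}
For any orders within the subsystems and any $0<\eps\leq\frac14$,
\[
\frac{\sqrt{C_0}}{\|p\|}\leq(1+2\eps)\sum_i\nu_i+\frac1\eps\Big(2\sum_iA_i^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
We add the subsystems one at a time. Suppose that the system built so far has reliability $\bar p$ and a $0$-policy of cost at most $\|\bar p\|^2v^2$, with $v>0$. For the empty system, $\bar p=1$ and $v$ may be arbitrarily small.

The new subsystem is opened first. By Lemma \ref{rec}(i), it has a $0$-policy of its own, in the prescribed order, whose shares $f_j$ satisfy $E\sum_j\psi_j^2/f_j\leq2\|\Psi\|^2$. Put $d_j=\tau_j/(v\omega_j)$, and assign
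\[
\lambda_j=\begin{cases}d_j&\text{if }d_1+\dots+d_j\leq\eps,\\ \eps^2f_j&\text{otherwise.}\end{cases}
\]
Let $D=\sum_jd_j$ and $U=\sum_j\lambda_j$. Then
\[
U\leq\min(D,\eps)+\eps^21\{D>\eps\}\leq(1+\eps)\min(D,\eps),
\]
and consequently
\[
\frac1{1-U}\leq1+\frac{(1+\eps)D}{1-\eps-\eps^2}\leq1+(1+4\eps)D .
\]
Afterwards, run the old policy with budget $1-U$. By independence, the total cost divided by $\|\bar p\|^2$ is at most
\[
E\sum_j\frac{\psi_j^2}{d_j}+\frac{2\|\Psi\|^2}{\eps^2}+v^2\|P\|^2+(1+4\eps)v^2E[P^2D].
\]
Conditioning on $p_1,\dots,p_j$ gives
\[
E[\psi_j^2/d_j]=v^2E[P^2d_j]=vE[\tau_j\omega_j].
\]
So the cost divided by $\|\bar pP\|^2$ is at most
\[
v^2+2(1+2\eps)v\nu+2A^2/\eps^2\leq\big(v+(1+2\eps)\nu\big)^2+2A^2/\eps^2 .
\]
This is a recursion of the form \eqref{v}. Let the initial value tend to zero, and apply the bound of Lemma \ref{rec}(i).
\end{proof}

It remains to choose the order within each subsystem. Let $\mu_j$ and $s_j$ be given by \eqref{moments}, and put
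\[
\rho_j=\frac{Eq_j}{\|q_j\|}\in(0,1),\qquad g_j=\frac{b_j+1}{b_j+\frac12}<2,\qquad
T=\log\frac{\|Q\|^2}{(EQ)^2}=2\sum_j\log\frac1{\rho_j}.
\]
Since $Q^2\leq Q$, we have
\begin{equation}\label{EQ}
EQ\leq e^{-T}.
\end{equation}
The beta integrals give
\[
E\sqrt{p_jq_j}=\frac{r_j+1}{b_j+\frac12}\,E[q_j\sqrt{p_jq_j}]=\frac{r_j+1}{b_j+\frac12}\,\mu_j\|q_j\|^2=g_j\mu_j\,Eq_j .
\]
As $\tau_j=\sqrt{p_jq_j}\prod_{l<j}q_l\prod_{l>j}\|q_l\|$, it follows that
\begin{equation}\label{tau}
E\tau_j=g_j\mu_j\|Q\|\,\rho_1\cdots\rho_j,\qquad E\psi_j=g_j\mu_j\|Q\|\,e^{-T/2}.
\end{equation}
We use one order when $T$ is small and another when it is large.

\begin{lemma}\label{orders}
\begin{itemize}
\item[(i)] If $u_j=(a_j+1)/(r_j+1)$ is nonincreasing in $j$, then $\nu\leq4e^{T/2}G$.
\item[(ii)] If $\mu_j/\log(1/\rho_j)$ is nondecreasing in $j$, then $\nu\leq\dfrac{4A}{T(1-e^{-T})}$.
\end{itemize}
\end{lemma}

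\begin{proof}
(i) Fix $j$, and write
\[
W=\sqrt{p_jq_j}\prod_{l<j}q_l,\qquad X=\prod_{l\leq j}q_l,\qquad Y=\prod_{l>j}q_l .
\]
Then $\psi_j=WY$, $\tau_j=W\|Y\|$ and $P=1-XY$. Put
\[
\alpha=\frac{E[W(1-X)]}{EW}\geq\frac{E[Wp_j]}{EW}=\frac{a_j+\frac12}{r_j+1}\geq\frac{u_j}2 .
\]
By independence,
\[
E[\psi_jP]=z\,EW\,EY,\qquad\text{where }\ z=1-(1-\alpha)\frac{E[Y^2]}{EY}\geq\alpha .
\]
Since $\|Y\|\leq e^{T/2}EY$, it is enough to prove $E[W\omega_j]\leq4z\,EW$. If $u_j\geq\frac12$, this follows from $z\geq\frac14$ and $\omega_j\leq1$.

Suppose $u_j<\frac12$, and put $y=\sum_{l>j}Ep_l$. For $l>j$ we have $u_l<\frac12$, hence $r_l>1$, and
\[
\frac{E[q_l^2]}{Eq_l}=1-\frac{a_l}{r_l+1}\leq\exp(-Ep_l/2).
\]
Therefore
\[
z\geq1-e^{-(2\alpha+y)/2}\geq\tfrac14\min(1,2\alpha+y).
\]
On the other hand, $E[p_l^2]=u_lEp_l\leq2\alpha Ep_l$ for $l>j$, so that
\[
E\Big(\sum_{l>j}p_l\Big)^2\leq y^2+2\alpha y\leq(y+\alpha)^2 .
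\]
As $P\leq1-X+\sum_{l>j}p_l$, Minkowski's inequality gives $\omega_j\leq1-X+y+\alpha$. Thus $E[W\omega_j]\leq\min(1,2\alpha+y)\,EW\leq4z\,EW$.

(ii) Put $t_j=\log(1/\rho_j)$, and cut $[0,T/2]$ into consecutive intervals of lengths $t_1,\dots,t_K$. Let $f$ equal $\mu_j/t_j$ on the $j$th interval. Since $f$ is nondecreasing and $e^{-t}$ is decreasing, Chebyshev's integral inequality gives
\[
\sum_j\mu_j\rho_1\cdots\rho_j\leq\int_0^{T/2}f(t)e^{-t}\,dt\leq\frac2T\sum_j\mu_j .
\]
Also $\|Q\|\sum_j\mu_j\leq\|\Psi\|$. Using \eqref{tau}, $g_j<2$ and $\omega_j\leq1$, we obtain $\nu\leq4A/(T\|P\|)$. Finally, $\|P\|\geq1-e^{-T}$ by \eqref{EQ}.
\end{proof}

\subsection{The worst-case price}

Let $\Lambda_{k,n}$ be the supremum of $\Lambda_k(S)$ over parallel-series systems with $n$ subsystems, of arbitrary sizes and with arbitrary independent beta priors.

\begin{theorem}\label{th4}
As $n\to\infty$,
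\[
\Lambda_{0,n}=(16+o(1))\frac{n}{\log^2n},\qquad
\inf_{k\geq0}\Lambda_{k,n}\geq(4-o(1))\frac{n}{\log^2n}.
\]
Moreover, for all large $n$ there is a system with uniform priors and $n$ subsystems of size $O(\log n)$ for which $\Lambda_0(S)\geq6n/\log^2n$.
\end{theorem}

The lower bounds come from the following lemma. It covers all policies, including those which move back and forth between subsystems.

\begin{lemma}\label{lower}
Suppose that every subsystem has $K$ components and that all priors are $\beta(a,b)$. Put
\[
\chi=\frac{s^2}{\mu^2},\qquad J(a,b)=\frac{2g\rho\log(1/\rho)}{1-\rho}.
\]
Then, with $T=2K\log(1/\rho)$,
\[
\sqrt{\Lambda_k(S)}\geq\frac{(1-ne^{-T})(1-e^{-T/2})\,J(a,b)\sqrt n/T-e^{2K/b}\sqrt{(1+\chi)k/K}}{\sqrt{1+\chi/K+4ne^{-T}}}.
\]
\end{lemma}

\begin{proof}
Fix a $k$-policy. We may generate the reliabilities from an independent array $(p_{ij})$, by giving the value $p_{ij}$ to the $j$th component opened in $S_i$. Each newly revealed value has the prior law and is independent of the past, so the law of the history is unchanged. Since $P_i$ is symmetric in its components, we may label them in this order. Then $\lambda_{ij}'$ is a function of the randomization, of $p_{i1},\dots,p_{ij}$, and of the other rows of the array.

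Write $\sigma_{ij}^2=L_{ij}x_{ij}^2$, where
\[
x_{ij}=\tau_{ij}H_i,\qquad L_{ij}=\prod_{l>j}\frac{q_{il}^2}{\|q_{il}\|^2}.
\]
The variable $L_{ij}$ has mean one and is independent of $(x_{ij},\lambda_{ij}')$. Let $I$ be the random set of raised components, so that $|I|\leq k$. For $v>0$, the inequality $x^2/\lambda\geq2vx-v^2\lambda$ gives
\[
\sum_c\frac{\sigma_c^2}{\lambda_c}\geq\sum_cL_c(2vx_c-v^2\lambda_c')-2v\sum_{c\in I}L_cx_c .
\]
The last sum is at most $(k\sum_cL_c^2x_c^2)^{1/2}$. Take expectations, use $\sum_c\lambda_c'\leq1$, and maximize over $v$. We find
\begin{equation}\label{dualbound}
\sqrt{C_k}\geq\sum_cEx_c-\Big(k\sum_cE[L_c^2]\,E[x_c^2]\Big)^{1/2}.
\end{equation}

By \eqref{EQ}, $EH_i\geq1-ne^{-T}$. Hence \eqref{tau} gives
\[
\sum_cEx_c\geq n(1-ne^{-T})\,g\mu\|Q\|\,\frac{\rho(1-e^{-T/2})}{1-\rho}.
\]
Next, $E[x_c^2]\leq E[\psi_c^2]=\|Q\|^2\mu^2(1+\chi)$. We also have $E[L_c^2]\leq e^{4K/b}$, because
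\[
\frac{E[q^4]}{\|q\|^4}\leq\frac{(b+2)(b+3)}{b(b+1)}\leq e^{4/b}.
\]
Finally, $H_i\leq1$ and \eqref{tau} give
\[
C\leq n\|\Psi\|^2+n^2(E\Psi)^2\leq n\|Q\|^2K^2\mu^2\big(1+\chi/K+4ne^{-T}\big).
\]
Insert these bounds in \eqref{dualbound} and in $\Lambda_k(S)=C_k/C$, and use $1/K=2\log(1/\rho)/T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th4}]
\emph{Upper bound.} Let $n$ be large, and put $T_0=\log n-4\log\log n$. Use the order of Lemma \ref{orders}(i) in the subsystems with $T\leq T_0$, and that of Lemma \ref{orders}(ii) in the others. Combine Lemma \ref{assemble} with \eqref{C} and $\sum_iA_i\leq(n\sum_iA_i^2)^{1/2}$. This gives
\[
\sqrt{\Lambda_0(S)}\leq(1+2\eps)\Big(4e^{T_0/2}+\frac{4\sqrt n}{T_0(1-e^{-T_0})}\Big)+\frac{\sqrt2}{\eps}.
\]
Here $e^{T_0/2}=\sqrt n/\log^2n$. With $\eps=1/\log n$, the right side is $(4+o(1))\sqrt n/\log n$, uniformly in $S$.

\emph{Lower bounds.} Put $T_1=\log n+\log\log n$. In Lemma \ref{lower}, let $K$ be the least integer for which $T\geq T_1$. Note that
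\[
\rho^2=\frac{b(a+b+1)}{(a+b)(b+1)}.
\]

First take $k=0$, fix $(a,b)$, and let $n\to\infty$. Then $T\sim\log n$, $K$ is of order $\log n$, and $ne^{-T}\to0$. Hence
\[
\Lambda_0(S)\geq\big(J(a,b)^2-o(1)\big)\,n/\log^2n .
\]
For uniform priors, $\rho=\sqrt3/2$ and $g=4/3$, so $J(1,1)^2>6.14$. If $a\to0$ with $b$ fixed, then $\rho\to1$ and $J(a,b)\to2g$. Since $g\to2$ as $b\to0$, the constant $J(a,b)^2$ can be taken arbitrarily close to $16$.

Now fix $n\geq3$ and $k$, and let $a=b\to\infty$. Then $\rho^2=(2b+1)/(2b+2)$, so that
\[
T\to T_1,\qquad K/b\to2T_1,\qquad J(a,b)\to2 .
\]
By Lemma \ref{beta}, $\chi$ stays bounded. Thus the term containing $k$ in Lemma \ref{lower} tends to zero, and
\[
\sqrt{\Lambda_{k,n}}\geq\frac{(1-1/\log n)(1-e^{-T_1/2})}{\sqrt{1+4/\log n}}\cdot\frac{2\sqrt n}{T_1}.
\]
The right side does not depend on $k$, and it equals $(2-o(1))\sqrt n/\log n$.
\end{proof}

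\section{Conclusion}

For parallel or series systems with independent beta priors and large samples, most of the second stage can be dropped. A single pass has asymptotic efficiency at least $1/\kappa$, about $64.7\%$. To come within a factor $1+\eps$ of the optimal risk for small $\eps$, a number of returns of order $1/\eps$ is sufficient, and in the worst case necessary. For parallel-series systems the subsystems can still be treated one after another at the price $\kappa$. Forbidding returns inside the subsystems, however, can cost a factor $(16+o(1))\,n/\log^2n$. The examples which keep this order in spite of $k$ returns have sizes and priors depending on $k$. For fixed $k\geq1$ our bounds place the constant between $4$ and $16$, and we have not determined it.

\end{document}
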